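# Worst-case versus instance regret in multi-armed bandits under a strict expected cost constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-armed bandit with bounded rewards, unknown bounded costs in several resources, and one arm that costs nothing. The expected total cost must stay within budget at every time and on every instance. Suppose the worst-case regret must be $O(W_n)$, where $W_n\ge\sqrt n\log n$ is regularly varying with index below 1. We construct one policy that meets both requirements. On a fixed instance its regret is at most of order $\log n$, $n/(W_n\log n)$ or $\sqrt{n/\log(W_n/\sqrt n)}$. The three cases are that the dual linear program has one solution, several incomparable solutions, or two comparable solutions. The last two orders are optimal when the optimal arms, other than the free one, have nonsingular cost covariance. The first is optimal when the optimal reward is below its maximum possible value and some arm other than the free one is nonoptimal.

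## Contents

Introduction
1. Multi-armed bandit with random sampling costs
2. Lower bounds
3. Margin Policy
4. Optimality of the Margin Policy
5. Conclusion

## Introduction

In the multi-armed bandit problem an agent samples repeatedly from populations with unknown distributions. Its *regret* is the reward it loses by not knowing them. We can measure the regret on a fixed instance, or in the worst case over all instances.

The model goes back to Robbins [1] in 1952. In 1985 Lai and Robbins [2] showed that the optimal regret on a fixed instance grows like $\log n$. Without costs the two criteria hardly conflict. The policy of Auer, Cesa-Bianchi and Fischer [3] has logarithmic regret on each instance and regret $O(\sqrt{n\log n})$ in the worst case.

In 2012 Burnetas and Kanavetas [4] constructed a consistent policy for known sampling costs and a long-run budget. With Katehakis [5, 6] they obtained optimal logarithmic regret for known costs under a budget imposed at all times. In 2023 Hulst [7] combined their sparse sequences and blocks into a policy that needs only finite means and is *strictly feasible*: the expected cost of the first $n$ periods is within budget for every $n$ and every instance.

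We keep this definition of feasibility and let the costs be random and unknown. The closest earlier results are of three kinds.

- Liu, Li, Shi and Ying [8] obtain regret $\tilde O(\sqrt n)$ and satisfy the same constraint from some time on. Pacchiano et al. [9] obtain $\tilde O(\sqrt n)$ while satisfying a constraint in each period with high probability.
- For budgets imposed on sample paths, logarithmic regret is known under nondegeneracy or separation assumptions [10, 11, 12, 13].
- Gangrade, Chen and Saligrama [14] and Ben Yahmed [15] combine worst-case regret $\tilde O(\sqrt n)$ with polylogarithmic regret on nondegenerate instances. They allow a constraint violation of $\tilde O(\sqrt n)$.

We show that strict feasibility puts the two criteria in conflict, and we determine the trade-off up to constant factors. It depends on the optimal dual prices of the complete information linear program.

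| Optimal price vectors | Worst case $O(W_n)$ | $W_n=n^a$, $\frac12<a<1$ | $W_n=\sqrt n\log n$ |
|---|---|---|---|
| One | $\log n$ | $\log n$ | $\log n$ |
| Several, no two comparable | $n/(W_n\log n)$ | $n^{1-a}/\log n$ | $\sqrt n/\log^2 n$ |
| Two comparable | $\sqrt{n/\log(W_n/\sqrt n)}$ | $\sqrt{n/\log n}$ | $\sqrt{n/\log\log n}$ |

The entries give the optimal order of the regret on a fixed instance. We assume bounded outcomes, one free population, and a regularly varying $W_n\ge\sqrt n\log n$ of index below 1. The upper bounds hold on every instance. They are attained by one policy, whose expected cost is within budget in each single period. The lower bounds need Assumption 2, which asks for random costs in the last two rows and a nontrivial learning problem in the first.

Several ideas come from elsewhere. The conflict is a form of superefficiency, as in the constrained risk inequality of Brown and Low [16]. The optimistic linear program is that of Agrawal and Devanur [17], and mixing with a safe arm appears in [9]. Unbiased estimation by products of samples is familiar from Bernoulli factories [18]. Real products of the kind we use occur in testing by betting [19], and complex ones in the work of McLeish [20]. Lepski, Nemirovski and Spokoiny [21] used trigonometric approximation to estimate absolute values.

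Chapter 1 defines the model and states the theorem. Chapter 2 proves the lower bounds. Chapter 3 constructs the policy and Chapter 4 analyses it.

## 1 Multi-armed bandit with random sampling costs

### 1.1 Model description

There are $k$ populations and $m$ resources. A sample from population $i$ has distribution $f_i$ and consists of a reward and a cost vector, both of which are observed. Different samples are independent. In each period the agent takes one sample and receives a budget $C_0\in(0,1]^m$. Let $\delta$ be the smallest coordinate of $C_0$.

**Assumption 1** *Rewards lie in $[0,1]$ and cost vectors lie in $[0,1]^m$. Population 1 is free: its cost is always zero.*

Let $F$ be the set of all $f=(f_1,\dots,f_k)$ satisfying Assumption 1. The *difference* $D$ of a sample is $C_0$ minus its cost vector. Population $i$ has mean reward $\mu_i$ and mean difference $d_i$, and $d$ is the $m\times k$ matrix with columns $d_i$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the vector of ones.

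### 1.2 Complete information

Let $\mathcal X$ be the set of probability vectors on the populations. The complete information linear program (LP) and its dual are

$$z^*=\max\{\mu\cdot x:\ x\in\mathcal X,\ dx\ge0\}=\min_{\lambda\ge0}\max_i\,(\mu_i+\lambda\cdot d_i).$$

Let $\Lambda$ be the set of minimizers, which we call optimal price vectors. For $\lambda\in\Lambda$ put $\Delta_i(\lambda)=z^*-\mu_i-\lambda\cdot d_i\ge0$. Whenever the coordinates of $x$ sum to 1,

$$z^*-\mu\cdot x=\Delta(\lambda)\cdot x+\lambda\cdot dx.\tag{1}$$

By strict complementarity [22] there are optimal solutions $x^*$ and $\lambda^*$ such that

$$x^*_i>0\iff\Delta_i(\lambda^*)=0,\qquad (dx^*)_j>0\iff\lambda_j^*=0 .$$

We write $\Delta=\Delta(\lambda^*)$, $O=\{i:x_i^*>0\}$ and $J=\{j:\lambda^*_j>0\}$. Thus $O$ consists of the populations used by some optimal solution. Let $d_{J,O}$ be the submatrix of $d$ with rows $J$ and columns $O$.

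**Definition 1 (Degeneracy)** *An instance is* regular *if $\Lambda$ is a single point. It is* strongly degenerate *if $\Lambda$ contains two distinct vectors $\lambda\le\lambda'$. Otherwise it is* weakly degenerate.

For two examples, let $k=2$, $\mu=(0,1)$, and give population 2 independent Bernoulli$(\frac12)$ costs.

- If $m=1$ and $C_0=\frac12$, then $\Lambda=[0,2]$. This instance is strongly degenerate.
- If $m=2$ and $C_0=(\frac14,\frac14)$, then $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=2\}$. This instance is weakly degenerate.

**Lemma 1**

1. *An instance is regular if and only if $d_{J,O}$ has rank $|J|$.*
2. *It is strongly degenerate if and only if no $y\in\mathcal X$ supported on $O$ has all coordinates of $dy$ positive. In that case there is a probability vector $w$ with $w\cdot d_i=0$ for all $i\in O$.*

*Proof.* Let $\mathcal N$ be the space of vectors $w$ supported on $J$ with $w\cdot d_i=0$ for all $i\in O$. By Eq. 1 with $x=x^*$, every $\lambda\in\Lambda$ is supported on $J$ and has $\Delta_i(\lambda)=0$ on $O$. Hence differences of elements of $\Lambda$ lie in $\mathcal N$. Conversely, $\lambda^*\pm\varepsilon w\in\Lambda$ for $w\in\mathcal N$ and small $\varepsilon$. This proves part 1. It also shows that strong degeneracy means that $\mathcal N$ contains a probability vector.

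Such a vector rules out the existence of $y$. If no $y$ exists, the minimax theorem gives a probability vector $w$ with $w\cdot d_i\le0$ on $O$. Since $w\cdot dx^*\ge0$, these are all equalities and $w\cdot dx^*=0$. Therefore $w\in\mathcal N$. ∎

### 1.3 Adaptive policy

A policy $\pi$ selects the population $A_t$ of period $t$ using the history and independent randomization. Let $T_n(i)$ be the number of samples from $i$ in the first $n$ periods. Let $S_n^\pi$ be the total reward and $C_n^\pi$ the total cost vector. The regret is

$$R_n(f)=nz^*(f)-\mathbb E_f[S_n^\pi].$$

**Definition 2 (Strict feasibility)** *A policy is* feasible *if $\mathbb E_f[C_n^\pi]\le nC_0$ for all $n$ and all $f\in F$. It is* periodwise feasible *if $\mathbb E_f[d_{A_t}]\ge0$ for all $t$ and all $f\in F$.*

The first notion is Definition 7 of [7], and the second implies it.

**Definition 3 (Guarantee)** *A* guarantee *is a positive sequence $(W_n)$ with $W_n\ge\sqrt n\log n$ for large $n$, which is regularly varying with some index $a<1$. That is, $W_{\lfloor\theta n\rfloor}/W_n\to\theta^a$ for all $\theta>0$.*

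The next assumption is used only for the lower bounds.

**Assumption 2** *If $f$ is regular, then $z^*<1$ and some population $i\neq1$ lies outside $O$. If $f$ is degenerate, then the cost vector of each population in $O\setminus\{1\}$ has a nonsingular covariance matrix.*

**Theorem 1** *Let $(W_n)$ be a guarantee and put*

$$\psi_n(f)=\begin{cases}\log n&\text{if } f\text{ is regular},\\[2pt] n/(W_n\log n)&\text{if } f\text{ is weakly degenerate},\\[2pt] \sqrt{n/\log(W_n/\sqrt n)}&\text{if } f\text{ is strongly degenerate}.\end{cases}$$

*(a) There is a periodwise feasible policy, depending only on $k,m,C_0$ and $(W_n)$, such that $\sup_{f\in F}R_n(f)=O(W_n)$ and $R_n(f)=O(\psi_n(f))$ for every fixed $f\in F$.*

*(b) Every feasible policy with $\sup_{f\in F}R_n(f)=O(W_n)$ satisfies $\liminf_n R_n(f)/\psi_n(f)>0$ for every $f\in F$ that satisfies Assumption 2.*

## 2 Lower bounds

We prove a statement about a single horizon, so the policy may know both $n$ and the instance $f$ on which it is judged. Theorem 1(b) follows by taking $W$ to be a constant multiple of $W_n$.

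**Proposition 1** *Let $f\in F$ satisfy Assumption 2. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $\sqrt n\le W\le cn$. If a policy satisfies $\mathbb E_{f'}[C^\pi_n]\le nC_0$ and $R_n(f')\le W$ for all $f'\in F$, then $R_n(f)$ is at least*

$$c\log\frac nW,\qquad \frac{cn}{W\log(n/W)},\qquad c\sqrt{\frac{n}{2+\log(W/\sqrt n)}}$$

*in the regular, weakly degenerate and strongly degenerate case respectively.*

In this chapter $\omega=W/n$. The positive constants $c,C$ depend only on $f$ and $C_0$, and may change between lines.

### 2.1 Nearby instances

Let $f$ be degenerate and $O'=O\setminus\{1\}$. Fix a vector $v\in\mathbb R^m$, to be chosen below. For a sample from $i\in O'$ put

$$\zeta=v^{\mathsf T}\Sigma_i^{-1}(D-d_i),$$

where $\Sigma_i$ is the cost covariance matrix. For other samples put $\zeta=0$. This variable is bounded and has mean zero.

Let $|h|$ be so small that $|h\zeta|\le\frac12$, and let $f^h_i$ have density $1+h\zeta$ with respect to $f_i$. Then $f^h\in F$. The mean differences on $O'$ become $d_i+hv$, and the mean rewards change by at most $C|h|$. The expected sampling frequencies under $f^h$ are

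$$x_i(h)=\frac1n\,\mathbb E_f[T_n(i)L_h],\qquad L_h=\prod_{t=1}^n(1+h\zeta_t).$$

Define

$$g(h)=z^*-\mu\cdot x(h),\qquad p(h)=\sum_{i\notin O}x_i(h),\qquad q(h)=\sum_{i\in O'}x_i(h),$$

where $z^*$ and $\mu$ belong to $f$. Note that $R_n(f)=ng(0)$. The cost constraint under $f^h$ reads

$$d\,x(h)+h\,q(h)\,v\ge0.\tag{2}$$

Mixing $x^*$ with the free population, with weight $|h||v|_\infty/\delta$ on the latter, shows that $z^*(f^h)\ge z^*-C|h|$. The bound $R_n(f^h)\le W$ therefore gives

$$g(h)\le\omega+C|h|.\tag{3}$$

We now apply Eq. 1 with $\lambda^*$. By Eq. 2 we have $\Delta\cdot x(h)\le g(h)+C|h|$, so

$$p(h)\le C(\omega+|h|),\qquad p(0)\le Cg(0).\tag{4}$$

We also have $g(h)\ge\lambda^*\cdot dx(h)\ge\lambda^*\cdot C_0-C(p(h)+q(h))$. Here $\lambda^*\ne0$, because $J=\emptyset$ implies regularity by Lemma 1. Consequently

$$q(h)\ge c\quad\text{when }\omega\text{ and }|h|\text{ are small enough.}\tag{5}$$

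### 2.2 Weak degeneracy

Feasibility forces $g$ to lie above a function with a corner at zero, while the worst-case bound limits the curvature of $g$. Together these keep $g(0)$ away from zero.

Take distinct $\lambda,\lambda'\in\Lambda$. They are nonnegative and incomparable, hence linearly independent. Choose $v$ with $\lambda\cdot v=-1$ and $\lambda'\cdot v=1$. Eqs. 1 and 2 give $g(h)\ge hq(h)$ and $g(h)\ge-hq(h)$. By Eq. 5 there is a constant $\kappa_0>0$ such that

$$g(h)\ge\kappa_0|h|\quad\text{for small real }h.\tag{6}$$

Put $\ell=\log(1/\omega)$, so that $1\le\ell\le\log n$. The function $\tilde g(z)=g(z/\sqrt n)$ is a polynomial, and we study it on the rectangle

$$z=u+\mathrm iy,\qquad |u|\le\sqrt\ell,\qquad 0\le y\le\sqrt\ell .$$

For $h=z/\sqrt n$ and large $n$,

$$|1+h\zeta|\le1+(\operatorname{Re}h)\zeta+(\operatorname{Im}h)^2\zeta^2 .$$

Successive conditioning gives $\mathbb E_f|L_h|\le e^{\kappa_1y^2}$ for a constant $\kappa_1$. Since $g(h)=\mathbb E_f[(z^*-\frac1n\sum_t\mu_{A_t})L_h]$, it follows that $|\tilde g(z)|\le e^{\kappa_1y^2}$.

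On the bottom side we have the much smaller bound $0\le\tilde g(u)\le C\omega(1+|u|)$. It follows from Eqs. 3 and 6 and $\omega\ge n^{-1/2}$. Consider

$$\Phi(z)=\tilde g(z)\exp\big(-z^2+\mathrm i(\kappa_1+2)\sqrt\ell\,z\big).$$

On the bottom side $|\Phi|\le C\omega$. Everywhere on the rectangle

$$|\Phi(z)|\le\exp\big(-u^2+(\kappa_1+1)y^2-(\kappa_1+2)\sqrt\ell\,y\big)\le\exp(-u^2-\sqrt\ell\,y),$$

and this is at most $e^{-\ell}=\omega$ on the other three sides. By the maximum principle, $|\Phi|\le C\omega$ on the whole rectangle.

Using complex conjugation for the lower half plane, we get $|\tilde g(z)|\le C\omega$ for $|z|\le\ell^{-1/2}$. Cauchy's estimate then gives

$$|\tilde g''(u)|\le\kappa_2\,\omega\ell\qquad\text{for real }|u|\le\tfrac12\ell^{-1/2},$$

where we may take the constant $\kappa_2\ge2\kappa_0$. For such $u>0$, Eq. 6 and Taylor's formula yield

$$2\kappa_0u/\sqrt n\le\tilde g(u)+\tilde g(-u)\le2g(0)+\kappa_2\,\omega\ell u^2 .$$

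The choice $u=\kappa_0/(\kappa_2\sqrt n\,\omega\ell)$ is allowed because $\sqrt n\,\omega\ge1$. It gives

$$R_n(f)=ng(0)\ge\frac{\kappa_0^2}{2\kappa_2\,\omega\ell}=\frac{\kappa_0^2}{2\kappa_2}\cdot\frac{n}{W\log(n/W)} .$$

### 2.3 Strong degeneracy

Take $v=-\mathbf 1$ and multiply Eq. 2 by the vector $w$ of Lemma 1. Since $w\cdot d_i=0$ on $O$ and $w\cdot d_i\le1$ elsewhere, we obtain $p(h)\ge hq(h)\ge ch$ for small $h\ge0$. Define

$$\varphi(h)=\frac1{\sqrt n}\,\mathbb E_f\Big[\sum_{i\notin O}T_n(i)\,\exp\Big(h\sum_{t=1}^n\zeta_t\Big)\Big].$$

The inequalities $e^{u-u^2}\le1+u\le e^u$, valid for $|u|\le\frac12$, show that

$$\sqrt n\,p(h)\le\varphi(h)\le e^{Cnh^2}\sqrt n\,p(h).$$

Let $\ell=2+\log(W/\sqrt n)$ and $h_1=\sqrt{\ell/n}$. By Eq. 4, $\varphi(h_1)\le e^{C\ell}$. Hölder's inequality now gives

$$\frac c{\sqrt\ell}\le\varphi(h_1/\ell)\le\varphi(0)^{1-1/\ell}\varphi(h_1)^{1/\ell}\le C\varphi(0)^{1-1/\ell}.$$

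As $\ell\ge2$ and $\ell^{1/(\ell-1)}\le2$, this implies $\varphi(0)\ge c/\sqrt\ell$. By Eq. 4 again,

$$R_n(f)\ge cnp(0)=c\sqrt n\,\varphi(0)\ge c\sqrt{n/\ell}.$$

### 2.4 Regular instances

This is the usual argument of Lai and Robbins. Fix $i\notin O$ with $i\ne1$. Eq. 1 gives $R_n(f)\ge\Delta_i\mathbb E_f[T_n(i)]$, so we may assume $\mathbb E_f[T_n(i)]\le n(1-z^*)/2$.

Let $Z$ be the fraction of the $n$ periods spent on populations $i'\ne i$ with $\mu_{i'}<1$. The expected average reward is at most $z^*$, so $\mathbb E_f[Z]\ge(1-z^*)/2$.

Form $f'$ by changing population $i$ only. With probability $\varepsilon\le\delta/2$ it draws from $f_i$, and otherwise it gives reward 1 at no cost. Then $\mu_i'\ge1-\varepsilon$ and $d_i'\ge\frac\delta2\mathbf 1$. Hence $z^*(f')\ge1-\varepsilon$, and every optimal price vector of $f'$ has $|\lambda|_1\le2\varepsilon/\delta$. For small fixed $\varepsilon$, all populations counted by $Z$ have a positive gap under $f'$. Eq. 1 then gives $\mathbb E_{f'}[Z]\le C\omega$.

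For any $[0,1]$-valued statistic $Z$, the change of measure inequality of [23] gives

$$\mathbb E_f[T_n(i)]\,\mathrm{KL}(f_i,f_i')\ge\mathbb E_f[Z]\log\frac1{\mathbb E_{f'}[Z]}-\log2 .$$

Since $\mathrm{KL}(f_i,f_i')\le\log(1/\varepsilon)$, we get $R_n(f)\ge c\log(1/\omega)$ for small $\omega$. This completes the proof of Proposition 1. ∎

## 3 Margin Policy

A policy that samples from an estimated solution may overspend by an unknown amount $\eta$. Saving a full confidence width to cover this costs at least order $t^{-1/2}$ in period $t$. We save a random amount instead. Its expectation covers $\eta$, but is much smaller than $t^{-1/2}$ when $\eta=0$.

### 3.1 Two margins

Let $Y_1,\dots,Y_N$, with $N\ge2$, be i.i.d. in $[-1,1]$ with mean $\eta$. Let $\vartheta>0$, $1\le\Gamma\le N$ and $\gamma=\sqrt{\Gamma/N}$.

**Definition 4 (Margins)** *The* signed margin *and the* positive margin *are*

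$$U^{\pm}=\vartheta\Big(1-\int_0^1\operatorname{Re}\prod_{\nu=1}^N(1+\mathrm iu\gamma Y_\nu)\,du\Big)+\frac6{\vartheta N\Gamma},$$

$$U^{+}=\min\Big\{\vartheta,\ \frac2{\sqrt{N\Gamma}}\prod_{\nu=1}^N(1+\gamma Y_\nu)\Big\}.$$

**Lemma 2** *We always have $|U^\pm|\le\vartheta(1+e^{\Gamma/2})+6/(\vartheta N\Gamma)$. If $\Gamma\vartheta^2\le1$ and $|\eta|\le\vartheta/22$, then*

$$|\eta|\le\mathbb E[U^\pm]\le\vartheta\min\{N\Gamma\eta^2,2\}+\frac6{\vartheta N\Gamma}.$$

*Proof.* The product has modulus at most $(1+\gamma^2)^{N/2}\le e^{\Gamma/2}$, which proves the first claim. Put $v=\gamma|\eta|$. By independence, the bracket in the definition of $U^\pm$ has expectation

$$\tau=1-\int_0^1\operatorname{Re}(1+\mathrm iuv)^N\,du=\sum_{l\ge1}(-1)^{l+1}\binom N{2l}\frac{v^{2l}}{2l+1}.$$

If $Nv\le3$, each term is at most $9/20$ of the previous one in absolute value. The first term is $N(N-1)v^2/6$, so $N^2v^2/22\le\tau\le N^2v^2/6$.

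If $Nv>3$, then

$$|1-\tau|=\frac{|\operatorname{Im}(1+\mathrm iv)^{N+1}|}{(N+1)v}\le\frac{e^{\Gamma\eta^2}}3\le\frac23 .$$

As $N^2v^2=N\Gamma\eta^2$, in both cases

$$\tfrac1{22}\min\{N\Gamma\eta^2,1\}\le\tau\le\min\{N\Gamma\eta^2,2\}.$$

This gives the upper bound. For the lower bound, use $\vartheta/22\ge|\eta|$ when $N\Gamma\eta^2\ge1$. Otherwise use $\vartheta N\Gamma\eta^2/22+6/(\vartheta N\Gamma)\ge2\sqrt{6/22}\,|\eta|\ge|\eta|$. ∎

**Lemma 3** *We always have $0\le U^+\le\vartheta$ and $\mathbb E[U^+]\le2e^{\sqrt{N\Gamma}|\eta|}/\sqrt{N\Gamma}$. If $\eta\le\vartheta e^{-\Gamma}$, then $\mathbb E[U^+]\ge\eta$.*

*Proof.* The product is nonnegative with mean $(1+\gamma\eta)^N$, which proves the first two claims. For the last we may assume $\eta>0$. Let $Z$ be the product divided by its mean, so that $\mathbb E[Z^2]\le(1+\gamma^2)^N\le e^\Gamma$. The mean of the product is at least $\sqrt{N\Gamma}\,\eta$. Hence

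$$U^+\ge\min\{\vartheta,2\eta Z\}\ge2\eta Z-\eta^2Z^2/\vartheta,$$

and the right side has expectation at least $2\eta-\eta^2e^\Gamma/\vartheta\ge\eta$. ∎

### 3.2 Sampling period

Before a period $t_0$ the policy samples only the free population. The constant $t_0$ depends only on $k,m,\delta$ and $(W_n)$. It is chosen so large that all numerical inequalities in the rest of this chapter and in Sections 4.1 and 4.2 hold for $t\ge t_0$. In period $t$ we use

$$\rho=\log\log t,\qquad\alpha=\rho^2\sqrt{\frac{\log t}t},\qquad\omega=\frac{W_t}t .$$

By Definition 3, $t^{-1/2}\log t\le\omega\le t^{-(1-a)/2}$.

Some samples are *recorded* and the others are never used. The recorded samples of each population go alternately into a *planning list* and a *correction list*. Let $n_i$ be the length of the shorter list of population $i$ at the start of period $t$.

Let $\hat\mu_i$ and $\hat d_i$ be the means of the first $n_i$ planning samples. Empty means are 0, except that $\hat d_1=C_0$ always. The confidence radius is

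$$r_i=\min\{1,\sqrt{2\log t/n_i}\},$$

with $r_i=1$ if $n_i=0$. In every period we solve the optimistic LP

$$\bar z=\max\{(\hat\mu+2r)\cdot x:\ x\in\mathcal X,\ \hat dx+(r\cdot x)\mathbf 1\ge0\}.\tag{7}$$

Let $\bar x$ be a maximizer and put $s=r\cdot\bar x$. All ties are broken by a fixed measurable rule.

A *sampling period* is defined as follows. With probability $\min\{1-\delta/2,\ 3s/\delta\}$ we sample the free population without recording. Otherwise we draw a population from $\bar x$ and record the sample.

### 3.3 Linear programming period

#### 3.3.1 The plan

When $s\le\alpha/\rho$ we try to form a *plan* from the planning lists.

1. Let $P$ be the set of $x\in\mathcal X$ supported on $\{i:r_i\le\alpha\}$ with $\hat dx\ge-\alpha\mathbf 1$ and $\hat\mu\cdot x\ge\bar z-2\alpha$. Put
$$\hat O=\{i:x_i>\sqrt\alpha\text{ for some }x\in P\},\qquad\hat J=\{j:(\hat dx)_j\le\sqrt\alpha\text{ for all }x\in P\}.$$

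2. Consider the $x\in P$ supported on $\hat O$ with $(\hat dx)_j\le\alpha$ for $j\in\hat J$. If there are none, the plan is rejected. Otherwise let $x^0$ be one that maximizes the smallest of the numbers $x_i$ $(i\in\hat O)$ and $(\hat dx)_j$ $(j\notin\hat J)$. Call the maximum $b_0$.

3. Let $\hat B=\hat d_{\hat J,\hat O}$. Obtain $\tilde B$ by setting to zero the singular values of $\hat B$ that are at most $\sqrt\alpha$. Let $H$ be the Moore–Penrose inverse of $\tilde B$, and put $G=(I-x^0\mathbf 1^{\mathsf T})H$.

4. Let $y\in\mathcal X$, supported on $\hat O$, maximize $\min_j(\hat dy)_j$. Call the maximum $b_1$.
   - If $b_1>\sqrt\alpha$ and $\tilde B$ has rank $|\hat J|$, the plan is *regular*.
   - If $b_1>\sqrt\alpha$ and the rank is smaller, the plan is *weak*.
   - If $b_1\le\sqrt\alpha$, the plan is *strong*. We then reset $y$ to the point mass on the free population and $b_1$ to $\delta$.

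5. Put $b=\min\{b_0,\ b_1,\ 1/(1+2\|H\|)\}$, where $\|\cdot\|$ is the operator norm from $\ell_\infty$ to $\ell_1$. The plan is *accepted* if $b\ge1/\rho$.

Vectors indexed by $\hat O$ are padded with zeros where needed, and empty matrices have rank and norm zero. The columns of $G$ sum to zero, and $1+\|G\|\le1/b$.

#### 3.3.2 Correction and margin

For an accepted plan let $N=\lfloor\min_{i\in\hat O}n_i/3\rfloor$. Since $r_i\le\alpha$ on $\hat O$, we have $N\ge t/(2\rho^4)$.

For $\nu\le3N$ let $B_\nu$ be the $\hat J\times\hat O$ matrix whose column $i$ is the difference of the $\nu$-th correction sample of population $i$, restricted to $\hat J$. For $\nu\le N$ put

$$x^{(\nu)}=(I-GB_{3\nu-1})(I-GB_{3\nu-2})x^0,\qquad Y_\nu=-b^2B_{3\nu}x^{(\nu)} .$$

The two factors are Newton steps towards spending exactly the budget of the resources in $\hat J$, and $Y_\nu$ measures the overspending that remains. The coordinates of $x^{(\nu)}$ sum to 1 and $|x^{(\nu)}|_1\le b^{-2}$. In particular $|Y_\nu|_\infty\le1$.

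Let $\hat x$ be the average of the $x^{(\nu)}$, replaced by $x^0$ if its $\ell_1$-distance to $x^0$ exceeds $b/4$. Put $\vartheta=b^3\omega$. For $j\in\hat J$ we compute $U_j$ from the $j$-th coordinates of $Y_1,\dots,Y_N$:

- for a regular plan, $U_j=0$;
- for a weak plan, $U_j$ is the signed margin with $\Gamma=\log(1/\omega)$;
- for a strong plan, $U_j$ is the positive margin with $\Gamma=\frac13\log(W_t/\sqrt t)$.

Finally, put

$$M=\frac2b\Big(\frac3t+\frac1{b^2}\sum_{j\in\hat J}U_j\Big),\qquad x=\hat x+M(y-x^0).\tag{8}$$

We check that $x$ is a probability vector for every outcome. Since $\vartheta^2N\ge\log^2t/(2\rho^{10})\ge6$, we have

$$6/(\vartheta N\Gamma)\le\vartheta.\tag{9}$$

Lemmas 2 and 3 then give $|M|\le6\rho/t+2m(2\omega+\sqrt\omega)\le b/8$. Therefore

$$|x-x^0|_1\le b/2,\tag{10}$$

and $x_i\ge b/2$ on $\hat O$. Outside $\hat O$ only the free population can have a nonzero coordinate. This happens only for strong plans, where $M\ge0$. The coordinates sum to 1, so $x\in\mathcal X$.

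In an *LP period* we sample from $x$ in the following way. Each $i\in\hat O$ is sampled and recorded with probability $b/2$. With the remaining probability we draw a population proportionally to $x_i-\frac b2\mathbb 1\{i\in\hat O\}$ and do not record the sample.

### 3.4 The policy

For $t\ge t_0$ the *Margin Policy* is

$$\pi^{\mathrm M}(t)=\begin{cases}\text{LP period}&\text{if }s\le\alpha/\rho\text{ and the plan is accepted},\\ \text{Sampling period}&\text{otherwise.}\end{cases}$$

The next chapter proves that it satisfies Theorem 1(a).

## 4 Optimality of the Margin Policy

We generate all planning and correction lists in advance, and use one independent uniform variable for the randomization of each period. We can arrange that the population recorded in a period, if any, is a function of the planning lists and these uniform variables only.

Let $\mathcal G_t$ be generated by the complete planning lists and the uniform variables before period $t$, and write $\mathbb E_t$ for the expectation given $\mathcal G_t$. The counts $n_i$ and the plan are $\mathcal G_t$-measurable, while the correction lists are independent of $\mathcal G_t$. The expected reward and difference in period $t$ are $\mathbb E[\mu_{A_t}]$ and $\mathbb E[d_{A_t}]$. We call $z^*-\mathbb E_t[\mu_{A_t}]$ the *loss* of period $t$.

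Let $V_t\in\mathcal G_t$ be the event that, for all $i$ and $1\le l\le t$, the means of the first $l$ planning samples are within $\sqrt{2\log t/l}$ of the true means in every coordinate. Hoeffding's inequality gives

$$\mathbb P(V_t^c)\le2k(m+1)t^{-3}.\tag{11}$$

On $V_t$ the estimates of population $i$ have error at most $r_i$. Thus $x^*$ is feasible in Eq. 7, and

$$\bar z\ge z^*+r\cdot x^*,\qquad\mu\cdot\bar x\ge\bar z-3s,\qquad d\bar x\ge-2s\mathbf 1.\tag{12}$$

### 4.1 Feasibility

Consider an LP period on an arbitrary instance. We do not assume that the plan describes this instance correctly. Put $B=d_{\hat J,\hat O}$. Given $\mathcal G_t$, the $B_\nu$ are i.i.d. with mean $B$. Hence the pairs $(x^{(\nu)},Y_\nu)$ are i.i.d. with mean $(x^1,\eta)$, where

$$x^1=(I-GB)^2x^0,\qquad\xi=Bx^1=(I-BG)^2Bx^0,\qquad\eta=-b^2\xi .$$

**Lemma 4** *In an LP period, on $V_t$,*

1. $|x^1-x^0|_1\le2\rho^2\alpha$ *and* $|\mathbb E_t[\hat x]-x^1|_1\le1/t$;
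2. $0\le\mathbb E_t[M]\le7m\omega$, *and* $\frac b2\mathbb E_t[M]\ge\frac2t-\xi_j$ *for all* $j\in\hat J$.

*Proof.* The choice of $x^0$ gives $|Bx^0|_\infty\le2\alpha$, and so $|\eta|_\infty\le2\alpha$. The identity $x^1-x^0=-G(2I-BG)Bx^0$ gives $|x^1-x^0|_1\le2\alpha/b^2\le2\rho^2\alpha\le b/8$.

The average of the $x^{(\nu)}$ is therefore replaced only if one of its coordinates is more than $b/(8k)$ away from its mean. By Hoeffding's inequality this has probability at most $2k\exp(-t/(256k^2\rho^{10}))$. A replacement moves the average by at most $2\rho^2$, which proves part 1.

For a regular plan, $\tilde B=\hat B$ and $\hat BH=I$. Thus

$$I-BG=(\hat B-B)H+Bx^0\mathbf 1^{\mathsf T}H,$$

which has norm at most $3\alpha\|H\|\le2\rho\alpha$ on $\ell_\infty$. So $|\xi|_\infty\le8\rho^2\alpha^3\le1/t$, and part 2 follows from $M=6/(bt)$.

For a weak plan, $\vartheta\ge\rho^{-3}t^{-1/2}\log t\ge44\alpha$ and $\Gamma\vartheta^2\le1$, so Lemma 2 applies. For a strong plan,

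$$\vartheta e^{-\Gamma}\ge\rho^{-3}t^{-1/2}(W_t/\sqrt t)^{2/3}\ge\rho^{-3}t^{-1/2}(\log t)^{2/3}\ge2\alpha,$$

so Lemma 3 applies. In both cases, using Eq. 9,

$$\max\{\eta_j,0\}\le\mathbb E_t[U_j]\le3\vartheta .$$

Substituting this in Eq. 8 proves part 2. ∎

We claim that $\mathbb E_t[d_{A_t}]\ge\frac1t\mathbf 1$ on $V_t$. There are three cases.

- In a sampling period, every coordinate is at least $\min\{\delta/2,\ 3s-2s\}$ by Eq. 12. Moreover $s\ge\min_ir_i\ge1/t$.
- In an LP period and for $j\notin\hat J$, Eq. 10 gives $(dx)_j\ge b-\alpha-b/2\ge1/t$.
- In an LP period and for $j\in\hat J$, we have $(d(y-x^0))_j\ge b-3\alpha\ge b/2$. Lemma 4 then gives
$$\mathbb E_t[(dx)_j]\ge\xi_j-\frac1t+\frac b2\,\mathbb E_t[M]\ge\frac1t .$$

Outside $V_t$ every coordinate is at least $-1$. By Eq. 11, $\mathbb E[d_{A_t}]\ge0$ for $t\ge t_0$. The earlier periods cost nothing, so $\pi^{\mathrm M}$ is periodwise feasible.

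### 4.2 Worst-case regret

In this section the constants do not depend on $f$. The periods before $t_0$ and the events $V_t^c$ contribute $O(1)$ to the regret.

In an LP period on $V_t$ we have $\mu\cdot x^0\ge\bar z-3\alpha\ge z^*-3\alpha$. By Lemma 4 the loss is at most

$$3\alpha+2\rho^2\alpha+1/t+14m\omega\le C\omega .$$

In a sampling period on $V_t$, Eq. 12 shows that

$$z^*-\mathbb E_t[\mu_{A_t}]\le3s/\delta+3s\le6s/\delta.\tag{13}$$

Let $Z_t$ be the radius $r_{A_t}$ if period $t$ is recorded, and 0 otherwise. In a sampling period $\mathbb E_t[Z_t]\ge\delta s/2$. Every second recording of population $i$ raises $n_i$ by one, so on every sample path

$$\sum_{t\le n}Z_t\le C\sqrt{n\log n}.\tag{14}$$

The sampling periods thus contribute $O(\sqrt{n\log n})$.

Karamata's theorem [24] gives $\sum_{t\le n}u_t=O(nu_n)$ for a positive regularly varying sequence $(u_t)$ of index greater than $-1$. Applied to $W_t/t$, it shows that the LP periods contribute $O(W_n)$. Hence $\sup_fR_n(f)=O(W_n)$.

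### 4.3 Growth of regret on a fixed instance

Now fix $f\in F$. The constants, and the meaning of "large $t$", may depend on $f$. Eqs. 1 and 12 give, on $V_t$,

$$z^*+r\cdot x^*\le\bar z\le z^*-\Delta\cdot\bar x+Cs.\tag{15}$$

#### 4.3.1 Correct plans

**Lemma 5** *For large $t$, on $V_t\cap\{s\le\alpha/\rho\}$, the plan is accepted and*

$$\hat O=O,\qquad\hat J=J,\qquad b\ge c,\qquad|\xi|_\infty\le C\alpha^3 .$$

*It is regular, weak or strong according as $f$ is regular, weakly degenerate or strongly degenerate.*

*Proof.* By Eq. 15, $r_i\le C\alpha/\rho\le\alpha$ on $O$, and $\bar z\le z^*+\alpha$. Hence $x^*\in P$.

Every $x\in P$ has $dx\ge-2\alpha\mathbf 1$ and $\mu\cdot x\ge z^*-3\alpha$. By Eq. 1, it then has $x_i\le C\alpha$ for $i\notin O$ and $(dx)_j\le C\alpha$ for $j\in J$. On the other hand, $x_i^*$ for $i\in O$ and $(dx^*)_j$ for $j\notin J$ are positive constants. This proves $\hat O=O$ and $\hat J=J$. The vector $x^*$ is a candidate in step 2, so $b_0\ge c$.

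The maximum in step 4 is within $\alpha$ of the same maximum computed with $d$. By Lemma 1, the latter is at most zero for strongly degenerate $f$ and is a positive constant otherwise.

The singular values of $\hat B$ are within $C\alpha$ of those of $B=d_{J,O}$. So $\tilde B$ has the same rank as $B$, $\tilde B-B=O(\alpha)$ and $\|H\|\le C$. Together with Lemma 1, this shows that the plan has the right type and that $b\ge c$.

Finally, $\tilde BH\tilde B=\tilde B$ and $Bx^0=O(\alpha)$ imply

$$(I-BG)B=(B-BHB)+Bx^0\mathbf 1^{\mathsf T}HB=O(\alpha).$$

The matrix $I-BG$ therefore maps the range of the fixed matrix $B$ into itself with norm $O(\alpha)$. Applying it twice to $Bx^0$ gives $\xi=O(\alpha^3)$. ∎

**Lemma 6** *There is $c>0$ such that the event $E_t=V_t\cap\{n_i\ge ct\text{ for all }i\in O\}$ satisfies $\mathbb P(E_t^c)=O(t^{-2})$.*

*Proof.* By Azuma's inequality and Eq. 14, with probability at least $1-t^{-2}$,

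$$\sum_{u<t}\mathbb E_u[Z_u]\le C\sqrt{t\log t}.$$

A period $u\in[t/2,t)$ in which $s>\alpha/\rho$ is a sampling period. It contributes at least $c\sqrt{(\log t)/t}\,\log\log t$ to this sum, so there are only $o(t)$ such periods.

By Eq. 11, all events $V_u$ with $u\in[t/2,t]$ hold with probability $1-O(t^{-2})$. In each remaining period of $[t/2,t)$, Lemma 5 then shows that each $i\in O$ is recorded with conditional probability at least $c$. A second application of Azuma's inequality, to the number of recordings of $i$, finishes the proof. ∎

The events $E_t$ belong to $\mathcal G_t$, and their complements contribute $O(1)$ to the regret. It remains to sum the losses on $E_t$ for large $t$.

#### 4.3.2 Sampling periods

By Lemma 5, a sampling period on $E_t$ has $s>\alpha/\rho=\rho\sqrt{(\log t)/t}$. We split the sum $s=\sum_ir_i\bar x_i$ into three parts.

The populations in $O$ contribute at most $C\sqrt{(\log t)/t}\le s/4$. By Eq. 15, $\sum_{i\notin O}\bar x_i\le Cs$. So for a small constant $\varepsilon>0$, the populations outside $O$ with $r_i\le\varepsilon$ also contribute at most $s/4$. Since $r_i\le1$, it follows that

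$$\sum_{i:\,r_i>\varepsilon}\bar x_i\ge s/2 .$$

With conditional probability at least $\delta s/4$, the period therefore records a population with $n_i<2\varepsilon^{-2}\log t$. By Eq. 13, its loss is at most a constant times this probability. On every sample path there are at most $C\log n$ such recordings up to period $n$. The sampling periods thus contribute $O(\log n)$.

#### 4.3.3 LP periods

By Lemma 5, the vector $x^1$ is supported on $O$, and its coordinates sum to 1. Eq. 1 gives

$$z^*-\mu\cdot x^1=\sum_{j\in J}\lambda^*_j\xi_j\le C\alpha^3\le1/t .$$

By Lemma 4 and Eq. 8, the loss is at most

$$\frac2t+2\,\mathbb E_t[M]\le\frac Ct+C\sum_{j\in J}\mathbb E_t[U_j].$$

On $E_t$ we have $ct\le N\le t$, $c\omega\le\vartheta\le\omega$ and $|\eta|_\infty\le C\alpha^3$. We treat the three types in turn.

- If $f$ is regular, then $U_j=0$ and the loss is $O(1/t)$.
- If $f$ is weakly degenerate, then $\Gamma=\log(t/W_t)$ has order $\log t$, and $\vartheta N\Gamma\eta_j^2=o(1/t)$. By Lemma 2 the loss is $O\big(1/(W_t\log t)\big)$.
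- If $f$ is strongly degenerate, then $\sqrt{N\Gamma}\,|\eta_j|\to0$. By Lemma 3 the loss is $O\big(1/\sqrt{t\log(W_t/\sqrt t)}\big)$.

The first bound sums to $O(\log n)$. The other two are regularly varying with indices $-a$ and $-\frac12$. For the last one we use that the logarithm of a regularly varying sequence tending to infinity is slowly varying. By Karamata's theorem they sum to $O(\psi_n(f))$.

Since $\log n=O(\psi_n(f))$ in every case, $R_n(f)=O(\psi_n(f))$. This completes the proof of Theorem 1. ∎

## 5 Conclusion

We have determined how much a worst-case guarantee costs on a fixed instance when sampling costs are unknown and the budget is strict in expectation. On regular instances the Margin Policy has logarithmic regret together with worst-case regret $O(\sqrt n\log n)$. On degenerate instances that satisfy Assumption 2, logarithmic regret is incompatible with every worst-case bound $O(n^a)$, $a<1$. Relaxing the guarantee reduces the regret in inverse proportion on weakly degenerate instances, but only by the square root of a logarithm on strongly degenerate ones. Imposing the budget on each period separately changes none of these orders.

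The theorem identifies orders and not leading constants, and we have made no attempt to keep $t_0$ small. For guarantees between $\sqrt n$ and $\sqrt n\log n$ we have proved only the lower bounds. The Margin Policy controls expected costs, so individual sample paths may exceed the budget.
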